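# The Price of Locality: Small Models Need Nearly Logarithmically Many Hops to Match LINK on Worst-Case Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable node classifiers exploit monophily in two ways. LINK and LINKX train a table with an entry for every node. Propagation methods keep a small model and read the labels near the test node. We study how much accuracy the second design must lose in binary node classification with $m$ uniformly sampled labels, in the worst case over graphs. We allow arbitrary label-free positional embeddings and unlimited computation. With $2r$ hops and a model of at most $m^{1-\delta}$ trained bits, for fixed $\delta>0$, the best achievable guarantee exceeds LINK's margin bound by a factor $m^{\tilde\Theta(1/r)}$, up to constants, where the tilde hides powers of $\log r$. With two hops and a model of constant size, the factor is $\Theta(\sqrt m)$. On every graph, $O(\log m)$ hops recover LINK's bound up to a constant. On some graphs LINK is almost perfect, while every such small model with $\log m/(\log\log m)^6$ hops is almost a coin flip. For finite-precision tables with a nonlinear readout, as in LINKX, the required depth is $\Theta(\log m)$.

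## 1 Introduction

On heterophilous graphs, the labels of a node's neighbors may say little about its own label, while the labels two hops away may say a lot. Altenburger and Ugander (2018) trace this effect to *monophily*. They relate it to the success of LINK (Zheleva and Getoor, 2009), a linear classifier on the rows of the adjacency matrix. Lim et al. (2021) describe LINK as a method that acts on two-hop paths, and extend it to LINKX.

The drawback of these models is their size, since they train parameters for every node. Papachristou et al. (2022) therefore proposed GLINKX, which replaces the table by *label-free positional embeddings* (PEs), a *small trained model*, and one *forward and backward label propagation*. Their analysis concerns well-specified parametric models. It leaves open the question behind the design: can these three ingredients do the work of the table, and how many propagations does that take?

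The usual depth lower bounds for graph networks (Loukas, 2020) do not settle this. They show that a prescribed function cannot be computed from a local view. A learner, however, only has to predict well. It may use PEs that describe the entire graph, and it may pass global label information through its trained weights.

**Goal & Contribution:** We bound the worst-case factor by which a learner with $2r$ hops and $s$ trained bits must exceed LINK's margin bound. We prove the following.

(i) On every graph, a factor $O(m^{1/(\lceil r/2\rceil+1)})$ is achievable with no trained bits, if local computation is unrestricted (Thm. 1).

(ii) For fixed $r$, a factor of order $(m/(s+1))^{1/(r+1)}$ is unavoidable. In particular, two-hop learners of constant size need quadratically more labels than LINK to guarantee a small constant error, and this is tight (Thm. 2).

(iii) For $s\le m^{1-\delta}$, a constant factor requires $\Omega_\delta(\log m/(\log\log m)^6)$ hops, which nearly matches (i) (Thm. 3).

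(iv) For finite-precision tables with an arbitrary readout and the same range of $s$, the corresponding depth is $\Theta_\delta(\log m)$ (Thm. 4).

The main technical work is in (iii). We reduce it to showing that bounded polynomials of nearly linear degree cannot detect a planted $k$-XOR solution.

## 2 Preliminaries

### 2.1 Notation

Logarithms are in base two. Let $G(V,E)$ be a finite graph, directed or undirected, and let $N(i)$ be the out-neighbors of $i$. The hop distance $\mathrm{dist}$ ignores edge directions. A graph comes with a set $U\subseteq V$ of *targets*, the nodes to be classified, each with $N(i)\ne\emptyset$. It may also carry fixed node features. The matrix $\mathbf A$ has the unit rows $\mathbf a_i=\mathbf 1_{N(i)}/\sqrt{|N(i)|}$ for $i\in U$.

### 2.2 Node Classification

Fix an unknown labeling $y\in\{\pm1\}^U$. We draw $m$ training nodes and one test node independently and uniformly from $U$, and reveal the training labels. We write $\mathrm{err}(y)$ for the probability of misclassifying the test node.

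### 2.3 LINK

LINK predicts $\mathrm{sign}\langle\mathbf a_i,\mathbf w\rangle$ with $\mathbf w\in\mathbb R^V$. Define

$$\mathrm{hinge}(\mathbf w)=\frac1{|U|}\sum_{i\in U}(1-y_i\langle\mathbf a_i,\mathbf w\rangle)_+,\qquad \mathsf C(y)=\min\{\|\mathbf w\|^2:\mathrm{hinge}(\mathbf w)=0\}.$$

Training LINK with the perceptron, stopped at a random time, gives $\mathrm{err}(y)\le\mathsf C(y)/m$ (Freund and Schapire, 1999). This *margin bound* is our benchmark. It does not depend on homophily or on the size of the graph.

### 2.4 LINKX and Table Models

A *table model* stores an entry $z_v\in\{0,1\}^{b_v}$ at each node, together with a string $\phi$ of shared weights. It predicts $g(i,(z_v)_{v\in N(i)};\phi)$ for a known function $g$. Its table has $K=\sum_vb_v$ bits. Finite-precision LINKX is an example. When there are no shared weights, the weighted majority algorithm learns any labeling that the model realizes with error $O(K/m)$.

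### 2.5 Monophily & Locality

An **$(r,s)$-learner** knows the graph, the features, the identities of the training nodes, and a random seed. From these and all the training labels, it computes a string $\theta\in\{0,1\}^s$. Its prediction at a node may depend on the labels only through $\theta$ and the training labels within $2r$ hops of that node.

Thus $r$ counts forward and backward passes, and $r=1$ is the range of monophily. Every label-free PE is available for free. The definition covers label propagation with $2r$ steps, and networks with $2r$ layers and $s$ bits of weights that take labels as inputs. It also covers GLINKX, where $\theta$ consists of the weights of its two networks.

The **price of locality** $\Pi(m,r,s)$ is the infimum of all $\Pi$ such that, on every graph, some $(r,s)$-learner satisfies

$$\mathrm{err}(y)\le\Pi\cdot\mathsf C(y)/m\qquad\text{whenever }\mathsf C(y)<\infty.$$

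We define $\Pi^{\rm tab}(m,r,s)$ in the same way over all graphs and all table models without shared weights. There the requirement is $\mathrm{err}(y)\le\Pi K/m$ for every realizable $y$.

## 3 Method

### 3.1 Components & Motivation

***Why two hops can fail:*** Let the targets be the cells $(u,v)$ of a grid, each linked to a node for its row and a node for its column. Label the cells by $\mathrm{sign}(\xi_u+\xi'_v+\xi_0)$. LINK represents this labeling by absorbing $\xi_0$ into the row weights.

Now add $2$ to $\xi_u$ and $\xi'_v$, and subtract $2$ from $\xi_0$. The score of $(u,v)$ changes, but no other score in its row or column does. Detecting the change requires labels from farther away.

***Clusters with small overlap:*** A perceptron run on a set of targets pays only for the weights of their neighbors. If we run one perceptron per cluster, we pay for $w_v^2$ once for every cluster adjacent to $v$. We therefore want clusters of small diameter such that each node is adjacent to few of them. We build these with the random shifts of Miller et al. (2013), in the capped geometric form of Forster et al. (2021), after a greedy choice of centers.

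***Clustering the sample:*** We cluster only the training nodes and the test node. This makes the bounds depend on $m$ and not on $|V|$.

### 3.2 Our Method: Local LINK

> **Algorithm 1: Local LINK**
>
> **Input:** the graph, the training sample, a test node, and $r\ge1$. Set $\rho=\lceil r/2\rceil$ and $D=(m+1)^{1/(\rho+1)}$.
>
> **1st Stage (Centers).** Insert the test node at a uniformly random position of the training list, obtaining $j_0,\dots,j_m$. While some node $c$ lies in $N(j_t)$ for more than $D$ unmarked positions $t$, make $c$ a center and mark those positions.
>
> **2nd Stage (Clusters).** Give the centers fixed, distinct offsets $o_c\in(0,1)$. Each center flips a coin with heads probability $1/D$ until it has seen a tail or $\rho-1$ heads. Let $\ell_c$ be its number of heads. Each marked position $t$ joins the center minimizing $\mathrm{dist}(j_t,c)-2\ell_c+o_c$. Unmarked positions form singleton clusters.
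>
> **3rd Stage (Prediction).** Run the perceptron, in list order, on the positions that precede the test node in its cluster. Return its prediction for the test node.

Only the 3rd Stage uses labels.

### 3.3 Theoretical Analysis

All proofs are in App. A. Below, $c_0>0$ is an absolute constant.

***Justification of the method:*** Our first result holds for arbitrary labels. It also extends to table models, for which only the shared weights have to be stored.

**Theorem 1.** *Let $r\ge1$, $m\ge2$ and $D=(m+1)^{1/(\lceil r/2\rceil+1)}$. The following hold for every graph and every labeling $y$.*

1. *Alg. 1 is an $(r,0)$-learner, and $\mathrm{err}(y)\le2\,\mathrm{hinge}(\mathbf w)+3D\|\mathbf w\|^2/m$ for every $\mathbf w$. Hence $\Pi(m,r,s)\le3D$.*
2. *For each table model with $K$ table bits and $s$ shared bits, there is an $(r,s)$-learner, not depending on $y$, with $\mathrm{err}(y)\le2\,\mathrm{opt}+(12DK+3s)/m$. Here $\mathrm{opt}$ is the least error of any setting of the model's parameters.*

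Once $r\ge2\log(m+1)$, we have $D\le2$, so the price is constant.

***A constant number of hops:*** A higher-dimensional version of the grid shows that a polynomial loss is unavoidable.

**Theorem 2.**

1. *If $r\ge0$ and $m\ge128(s+1)$, then*
$$\Pi(m,r,s)\ge c_0\,128^{-r}\Big(\frac m{s+1}\Big)^{1/(r+1)}.$$
2. *For each $r\ge1$ there is $c_r>0$ with the following property. If $s+1\le c_rB$ and $m\le c_rB\,(B/(s+1))^{1/r}$, then there is a graph on which every $(r,s)$-learner has error above $2^{-2r-7}$ for some $y$ with $\mathsf C(y)\le B$.*

For $r=1$ and fixed $s$, Thms. 1 and 2 give $\Pi=\Theta(\sqrt m)$. Guaranteeing error $2^{-9}$ on all labelings of complexity at most $B$ then takes $\Theta(B^2)$ labels, whereas LINK needs $O(B)$.

***A growing number of hops:*** The bound of Thm. 2 becomes trivial when $r$ is of order $\sqrt{\log m}$. Our main theorem shows that the obstruction persists almost up to the depth at which Thm. 1 removes it.

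**Theorem 3.**

1. *If $r\ge1$ and $m\ge128(s+1)$, then*
$$\Pi(m,r,s)\ge c_0\Big(\frac m{s+1}\Big)^{c_0/(r\log^6(2r))}.$$
2. *Fix $\delta\in(0,1/2)$. For every sufficiently large $m$, there are a graph and a random labeling on which LINK's perceptron has expected error at most $\delta$, while every $(r,s)$-learner with*
$$r\le\frac{\log m}{(\log\log m)^6},\qquad s\le m^{1-\delta}$$
*has expected error at least $1/2-\delta$.*

In the hard graph, a target is a list of $n$ bit strings. Two targets share a neighbor when one arises from the other by adding the same string to $k$ entries. The large eigenvalues of $\mathbf A\mathbf A^\top$ then belong to the Fourier frequencies in which some $k$ entries sum to zero. Labels built mostly from these frequencies have small LINK complexity. Correlations between nearby targets, on the other hand, are low-degree moments of the frequency distribution. We show that those moments can be made equal to the moments of white noise.

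***Nonlinear readouts:*** For table models, the loss of powers of $\log r$ disappears.

**Theorem 4.** *If $r\ge1$ and $m\ge128(s+1)$, then*

$$c_0\Big(\frac m{s+1}\Big)^{1/(2r+1)}\le\Pi^{\rm tab}(m,r,s)\le12(m+1)^{1/(\lceil r/2\rceil+1)}.$$

*The lower bound already holds for one-bit adjacency embeddings followed by two ReLU units.*

## 4 Comparisons & Conclusions

***Comparisons:*** The table collects our bounds on the price for fixed $s$.

| Benchmark | Passes | Lower bound | Upper bound |
|---|---|---|---|
| LINK | $r=1$ | $\Omega(\sqrt m)$ | $O(\sqrt m)$ |
| LINK | fixed $r\ge1$ | $\Omega_r(m^{1/(r+1)})$ | $O(m^{2/(r+2)})$ |
| LINK | any $r\ge1$ | $\Omega(m^{c_0/(r\log^6(2r))})$ | $O(m^{2/(r+2)})$ |
| Table models | any $r\ge1$ | $\Omega(m^{1/(2r+1)})$ | $O(m^{2/(r+2)})$ |

***Scope:*** The lower bounds use specially constructed unweighted bipartite graphs, with the targets on one side. They do not predict performance on a particular dataset. The upper bounds concern which labels a prediction needs to read. They do not provide small messages, and the learner in Thm. 1(2) need not be efficient.

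***Conclusion:*** No label-free PE lets a small model with a constant number of propagations match LINK's guarantee on all graphs. The required depth is logarithmic in the number of labels, up to powers of $\log\log m$. Three questions remain open: (i) the exact exponent for fixed $r\ge2$, which we determine within a factor of two, (ii) whether the powers of $\log\log m$ can be removed, and (iii) the exact dependence on $s$.

# Supplementary Material

## A Proofs

### A.1 Proof of Thm. 1 (Upper Bounds)

**Locality.** The center that marked position $t$ offers it a value below $2$. The center $c$ that $t$ joins therefore satisfies $\mathrm{dist}(j_t,c)\le2\ell_c+1\le2\rho-1$. Two members of a cluster are thus within $4\rho-2\le2r$ hops.

**Overlap.** For a cluster $C$, let $N(C)=\bigcup_{t\in C}N(j_t)$. We claim that, for every fixed list and every node $v$,

$$\mathbb E\,|\{C:v\in N(C)\}|\le3D.\tag{1}$$

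At most $D$ unmarked positions contribute. There are at most $(m+1)/D=D^\rho$ centers, so the expected number with $\ell_c=\rho-1$ is at most $D$. It remains to count the contributing centers whose flips ended in a tail.

Consider the centers at finite distance from $v$, and put $X_c=\mathrm{dist}(v,c)-2\ell_c+o_c$. If $v\in N(j_t)$ and $t$ joins $c$, the triangle inequality gives

$$X_c\le\min_{c'}X_{c'}+2.\tag{2}$$

Call a center *live* until its flips end. Its current value is $\mathrm{dist}(v,c)+o_c$ minus twice its number of heads so far. Reveal the flips one at a time, always choosing the live center of largest current value. The values at which flips occur strictly decrease. If $c$ flips a tail and any later flip is a head, then (2) fails for $c$. So we only need to bound the length of the final run of tails.

Suppose that this run has length at least $q$. Each tail removes one live center, so the first of the last $q$ flips is the flip that brings the number of live centers down to $q-1$. This is a stopping time, and the next $q-1$ flips must all be tails. The probability is at most $(1-1/D)^{q-1}$. Summing over $q\ge1$ gives $D$, which proves (1).

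**Part 1.** Run the perceptron through an entire cluster $C$. Suppose that it makes $q$ updates and ends at $\mathbf u$. Let $H_C$ be the total hinge loss of $\mathbf w$ on $C$, and let $\mathbf w_C$ be the restriction of $\mathbf w$ to $N(C)$. The usual inequalities $\|\mathbf u\|^2\le q$ and $\langle\mathbf u,\mathbf w_C\rangle\ge q-H_C$ give $q\le H_C+\sqrt q\,\|\mathbf w_C\|$. Hence

$$q\le2H_C+\|\mathbf w_C\|^2.$$

By (1), the expected number of mistakes over all clusters is at most $2(m+1)\,\mathrm{hinge}(\mathbf w)+3D\|\mathbf w\|^2$. The position of the test node is uniform and independent of the list and the clusters. Dividing by $m+1$ proves the claim.

**Part 2.** Randomized weighted majority with $2^b$ experts makes at most $\omega(L+b)$ mistakes in expectation on any fixed sequence. Here $\omega=2\ln2$, and $L$ is the number of mistakes of any one expert (Littlestone and Warmuth, 1994).

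Fix $\phi$ and run Alg. 1 on the first $\lfloor m/2\rfloor$ training nodes. Replace the perceptron by weighted majority over all settings of $(z_v)_{v\in N(C)}$. Once the seed is fixed, this defines a local classifier $h_\phi$. For the optimal $\phi^*$, the argument of Part 1 bounds its expected error by $\omega(\mathrm{opt}+6DK/m)$.

Now run weighted majority over the $2^s$ classifiers $h_\phi$ on the remaining training nodes. Store as $\theta$ the index that it samples in a uniformly random round. The expected error is at most $\omega^2(\mathrm{opt}+6DK/m)+2\omega s/m$. Since $\omega^2<2$, the claim follows. ∎

### A.2 From Hidden Labels to Lower Bounds

Call a random labeling *$\epsilon$-hidden at range $r$* if, for every target $i$, every predictor of $y_i$ from all the other labels within $2r$ hops errs with probability at least $\epsilon$.

**Lemma 1.** *Suppose that a graph with $u$ targets has an $\epsilon$-hidden labeling at range $r$.*

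1. *On $t$ independently labeled disjoint copies, every $(r,s)$-learner has expected error at least $\epsilon(1-\frac1{tu})^m-\sqrt{s/(2t)}$. This is at least $\epsilon/8$ if $tu\ge m$ and $t\ge32(s+1)/\epsilon^2$.*
2. *If $\mathbb E\,\mathsf C(y)\le\sigma u$ and $m\ge32u(s+1)/\epsilon^2$, then $\Pi(m,r,s)\ge\epsilon/(16\sigma)$. The same holds for $\Pi^{\rm tab}$ if the labelings are realized by a table model with at most $\sigma u$ bits.*

*Proof.* Fix the training nodes and the seed. Let $y^1,\dots,y^t$ be the labelings of the copies, and let $I_j=I(y^j;\theta)$ in nats. Independence gives $\sum_jI_j\le H(\theta)\le s$. By Pinsker's inequality, the law of $(y^j,\theta)$ is within total variation distance $\sqrt{I_j/2}$ of the product of its marginals. Under that product, the learner errs with probability at least $\epsilon$ at every non-training target of copy $j$. Averaging over targets and samples, and using Jensen's inequality, gives the first bound. The second follows from $(1-1/n)^n\ge1/4$ for $n\ge2$.

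For Part 2, take $t=\lceil m/u\rceil$. Complexity and table size add over copies, so their expectation is at most $2\sigma m$. Any valid $\Pi$ must satisfy $\epsilon/8\le2\sigma\Pi$. ∎

A single target with one neighbor and a uniform label has $\epsilon=1/2$ and $\sigma=1$. Therefore

$$\Pi(m,r,s)\ge1/32\qquad\text{whenever }m\ge128(s+1).\tag{3}$$

### A.3 Proof of Thm. 2 (Constant Depth)

**Construction.** Put $R=r+1$ and $J=2^R-1$. The targets are the points of $[Q]^R$. Add one node for each axis-parallel line, and join it to the points on that line.

For each proper subset $S\subsetneq[R]$ and each $u\in[Q]^S$, draw $\xi_{S,u}$ independently and uniformly from the $2J$ odd integers in $[-2J,2J]$. Set

$$f(x)=\sum_{S\subsetneq[R]}\xi_{S,x_S},\qquad y_x=\mathrm{sign}f(x).$$

The sum has an odd number $J$ of odd terms, so $|f(x)|\ge1$.

**Complexity.** Assign each $S$ to a direction outside $S$. Its term is constant along lines in that direction. Give each line a weight equal to $\sqrt R$ times the sum of the terms assigned to its direction. Then $\mathbf A\mathbf w=f$, and

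$$\mathsf C(y)\le4RJ^4Q^{R-1}.\tag{4}$$

**Hiding.** Fix $x$, and put $e_S=(-1)^{R-1-|S|}$, so that $\sum_{S\subsetneq[R]}e_S=1$. Shift every $\xi_{S,x_S}$ by $2e_S$. This raises $f(x)$ by $2$. Any other target within $2r$ hops agrees with $x$ on a nonempty proper subset $T$ of the coordinates. Its score changes by $2\sum_{S\subseteq T}e_S=0$.

The shifted variables stay in range with probability $(1-\frac1{2J})^J\ge1/2$. Given this event, $f(x)$ is a sum of independent uniform variables on progressions of step two, centered at the values $-e_S$. Its law is log-concave on the odd integers, symmetric about $-1$, and supported on at most $2J^2$ values. So $f(x)=-1$ with conditional probability at least $1/(2J^2)$.

The shift pairs each such outcome with an equally likely outcome that has the same visible labels and the opposite label at $x$. Thus $y$ is $\epsilon$-hidden with $\epsilon=1/(4J^2)$.

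**Part 1.** Take $Q=\lfloor(m/(512J^4(s+1)))^{1/R}\rfloor$, and note that $(512J^4)^{1/R}\le2^{13}$. If $Q=0$, the claim follows from (3). Otherwise $Q\ge2^{-14}(m/(s+1))^{1/R}$. Lemma 1 and (4) then give $\Pi\ge Q/(256RJ^6)\ge2^{-8-7R}Q$.

**Part 2.** Take $t=512J^4(s+1)$ copies, with $Q=\lfloor(B/(4RJ^4t))^{1/r}\rfloor$. For small enough $c_r$, we have $Q\ge1$ and $tQ^{r+1}\ge m$. By (4), every labeling has complexity at most $B$. By Lemma 1, the expected error is at least $\epsilon/8>2^{-2r-7}$. ∎

### A.4 Proof of Thm. 3 (Nearly Logarithmic Depth)

We first reduce the theorem to the existence of a certain signed measure. We then construct that measure from a planted $k$-XOR distribution.

#### Step 1: Signed measures give hidden labels

Let $\mathcal W$ be a finite list of subspaces of $\mathbb F_2^h$. Its *coset graph* has target set $\mathbb F_2^h$. For each entry $W$ of the list, every coset of $W$ is a further node, joined to the points it contains. The characters $\chi_\xi(x)=(-1)^{\xi\cdot x}$ are eigenvectors of $\mathbf A\mathbf A^\top$, with eigenvalues

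$$\lambda(\xi)=\frac1{|\mathcal W|}\sum_{W\in\mathcal W}|W|\,\mathbb I\{\xi\perp W\}.$$

Call $x$ *short* if it is a sum of at most $r$ vectors from $\bigcup_{W\in\mathcal W}W$. Targets within $2r$ hops differ by a short vector.

An *$(h,\alpha,\beta)$-witness of range $r$* is a list $\mathcal W$ with $\lambda>0$ everywhere, together with a function $\psi:\mathbb F_2^h\to\mathbb R$, such that

$$\sum_\xi\psi(\xi)\chi_\xi(x)=\mathbb I\{x=0\}\ \text{ for all short }x,\qquad\|\psi\|_1\le\alpha,\qquad\sum_\xi\frac{|\psi(\xi)|}{\lambda(\xi)}\le\beta.$$

**Lemma 2.** *Given such a witness, some graph with $2^h$ targets has a random labeling that is $\frac1\pi\arcsin(1/\alpha)$-hidden at range $r$ and satisfies $\mathbb E\,\mathsf C(y)\le8\beta^{1/3}2^h$.*

*Proof.* Append $|\mathcal W|$ copies of the zero subspace to the list, and take the coset graph. Distances between targets are unchanged, and the eigenvalues become $(1+\lambda)/2$. With independent standard Gaussians $g_\xi$, set

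$$f(x)=\sum_\xi\sqrt{|\psi(\xi)|}\,g_\xi\chi_\xi(x),\qquad y_x=\mathrm{sign}f(x).$$

Each $f(x)$ has variance $\|\psi\|_1\ge1$.

*Hiding.* Fix $x$, and let $Z=\sum_\xi\mathrm{sign}(\psi(\xi))\sqrt{|\psi(\xi)|}\,g_\xi\chi_\xi(x)$. Then $\mathrm{Var}Z=\|\psi\|_1$ and $\mathrm{Cov}(Z,f(x))=1$. Moreover, $Z$ is uncorrelated with every other score within $2r$ hops.

Write $f(x)=f_1+f_2$, where $f_1$ is the conditional expectation given those scores. Then $\mathrm{Cov}(Z,f_2)=1$, so Cauchy–Schwarz gives $\mathrm{Var}f_2/\mathrm{Var}f(x)\ge\alpha^{-2}$. Even with access to the real scores, the best predictor is $\mathrm{sign}f_1$. Its error is $\frac1\pi\arcsin\sqrt{\mathrm{Var}f_2/\mathrm{Var}f(x)}$.

*Complexity.* The minimum-norm solution of $\mathbf A\mathbf w=f$ has $\|\mathbf w\|^2=f^\top(\mathbf A\mathbf A^\top)^{-1}f$, whose expectation is at most $2\beta2^h$. For $\tau>0$, define the margin correction $f'(x)=y_x(1-\tau|f(x)|)_+$. We have $\mathbb Ef'(x)^2\le\Pr[|f(x)|<1/\tau]\le1/\tau$.

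Since $\mathbf A\mathbf A^\top\succeq\mathbf I/2$, there is a solution of $\mathbf A\mathbf w'=f'$ with $\|\mathbf w'\|^2\le2\|f'\|^2$. The vector $\tau\mathbf w+\mathbf w'$ has margin at least one at every target. Hence $\mathbb E\,\mathsf C(y)\le(4\tau^2\beta+4/\tau)2^h$. Take $\tau=\beta^{-1/3}$. ∎

#### Step 2: A bound on mixed differences

For a finite set $\Omega$, a function on $\Omega^M$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ entries.

**Lemma 3.** *Let $p:\Omega^M\to[-1,1]$ be symmetric and of degree at most $d$. Let $\nu$ be a probability measure on $\Omega$, let $1\le t\le M$, and let $u_1,\dots,u_t\in\Omega$. The integral $I$ of $p$ against*

$$(\delta_{u_1}-\nu)\otimes\cdots\otimes(\delta_{u_t}-\nu)\otimes\nu^{\otimes(M-t)}$$

*satisfies $|I|\le(30d^2/(tM))^t$.*

*Proof.* Choose $t$ disjoint blocks of $b=\lfloor M/t\rfloor\ge M/(2t)$ entries. Draw the entries of block $j$ independently from $\nu+z_j(\delta_{u_j}-\nu)$, and all other entries from $\nu$. The expectation $P(z)$ of $p$ is a polynomial of degree at most $d$, bounded by one on $[0,1]^t$. By symmetry, its coefficient of $z_1\cdots z_t$ is $b^tI$.

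V. Markov's inequality states that a univariate polynomial of degree at most $d$, bounded by one on $[0,1]$, has $t$-th derivative at most $2^td^{2t}/(2t-1)!!$ in absolute value there. Its $t$-th coefficient is therefore at most $(2d)^{2t}/(2t)!\le(ed/t)^{2t}$ in absolute value.

Let $P_t$ be the homogeneous part of $P$ of degree $t$. Applying this bound to $\tau\mapsto P(\tau z)$ gives $|P_t(z)|\le(ed/t)^{2t}$ for $z\in\{0,1\}^t$. The only monomial of degree $t$ that contains all $t$ variables is $z_1\cdots z_t$. Thus

$$b^tI=\sum_{z\in\{0,1\}^t}(-1)^{t-|z|}P_t(z),$$

and $|I|\le(2t/M)^t\,2^t(ed/t)^{2t}=(4e^2d^2/(tM))^t$. ∎

#### Step 3: An encoding that reduces degree

Let $n\ge8$ and $\kappa\ge4$ be powers of two, and let $\Omega$ be a finite vector space over $\mathbb F_2$. Put $n'=\kappa n$ and $\Omega'=\mathbb F_2^{\log(2n)}\times\Omega$. An element of $\Omega'$ consists of a *tag*, identified with a number in $[2n]$, and a *payload*.

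For $x\in\Omega^n$, define a random list $\mathrm{Enc}(x)\in(\Omega')^{n'}$ as follows.

1. Draw all tags independently and uniformly.
2. For each $a\in[n]$ that occurs at least twice as a tag, choose a uniform pair of its positions. Give them uniform payloads conditioned on having sum $x_a$.
3. Draw all other payloads uniformly.

If $x$ is uniform, so is $\mathrm{Enc}(x)$. The pair chosen for $a$ sums to $(0,x_a)$, because equal tags cancel. A given $a$ has no pair with probability at most $(1+\kappa)e^{-\kappa/2}$.

**Lemma 4.** *Let $\Gamma=40000\kappa^2$ and $\gamma>0$. Suppose that $p:(\Omega')^{n'}\to[-1,1]$ has degree at most $d=\gamma n'/\Gamma$. Then $x\mapsto\mathbb E\,p(\mathrm{Enc}(x))$ is within $2^{1-\kappa}$, in supremum norm, of a function of degree at most $\max\{\kappa,\gamma^{4/3}n/\Gamma\}$.*

*Proof.* The law of $\mathrm{Enc}(x)$ is invariant under permutations of the positions, so we may assume that $p$ is symmetric. Call a position *spare* if its tag exceeds $n$. By Hoeffding's inequality, fewer than $n'/4$ positions are spare with probability at most $e^{-n'/8}\le2^{-\kappa}$. On that event, we approximate the conditional expectation by zero.

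Otherwise, condition on the set of spare positions, the tags of the other positions, and the chosen pairs. The law of this information does not depend on $x$. The pairs and the unpaired positions are now independent, and the spare positions share one law $\nu$. Only the pair laws $\mu_{a,x_a}$ depend on $x$.

Let $\bar\mu_a$ be the average of $\mu_{a,x_a}$ over $x_a$. Substitute $\mu_{a,x_a}=\bar\mu_a+(\mu_{a,x_a}-\bar\mu_a)$ and expand. The conditional expectation becomes $\sum_TF_T(x)$, where $F_T$ uses the difference exactly for the paired indices $a\in T$. In particular, $F_T$ depends only on $x_T$.

The measures $\mu_{a,x_a}$ and $\bar\mu_a$ have the same one-position marginals. Consequently,

$$\mu_{a,x_a}-\bar\mu_a=\sum_{u,u'}(\mu_{a,x_a}-\bar\mu_a)(u,u')\;(\delta_u-\nu)\otimes(\delta_{u'}-\nu).$$

The absolute values of the coefficients sum to at most $2$. Let $|T|=\ell\ge1$, and fix all entries except the spare ones and the $2\ell$ entries belonging to $T$. Lemma 3, with $t=2\ell$ and $M\ge n'/4$, gives

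$$\|F_T\|_\infty\le2^\ell\Big(\frac{60d^2}{\ell n'}\Big)^{2\ell}.$$

There are at most $(en/\ell)^\ell$ sets of size $\ell$. Since $7200e<20000$,

$$\sum_{|T|=\ell}\|F_T\|_\infty\le\Big(\frac{7200e\,nd^4}{\ell^3n'^2}\Big)^\ell\le\bigg(\frac12\Big(\frac{\gamma^{4/3}n}{\Gamma\ell}\Big)^3\bigg)^\ell.$$

Discarding all terms with $\ell>\max\{\kappa,\gamma^{4/3}n/\Gamma\}$ therefore costs at most $2^{-\kappa}$. Averaging over the conditioning completes the proof. ∎

#### Step 4: A planted $k$-XOR distribution

**Lemma 5.** *Fix $\eta>0$. For every sufficiently large power of two $n$, there are an integer $k\le\log^{2.42}n$, an $\mathbb F_2$-space $\Omega$ of size $n^{k+1}$, and a distribution $\mu$ on $\Omega^n$ with the following properties.*

1. *With $\mu$-probability at least $1-\eta$, some $k$ distinct entries sum to zero.*
2. *Every $p$ of degree at most $n/\log^{0.01}n$ satisfies $|\mathbb E_\mu p-\mathbb E_{\rm unif}\,p|\le\eta\|p\|_\infty$.*

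*Proof.* Let $L=\lceil\log_{4/3}\log n\rceil$, and let $\kappa$ be the power of two in $[4L,8L)$. Set $k=(\kappa+1)2^L$. Since $\log_{4/3}2<2.41$, we have $k\le\log^{2.42}n$ for large $n$.

For $0\le j\le L$, put $n_j=n/\kappa^{L-j}$. Because $\kappa^L=n^{o(1)}$, we have $n_0\ge\Gamma$ for large $n$. Applying the encoding $L$ times takes lists of length $n_0$ to lists of length $n$. It adds at most $L\log(2n)\le(k+1)\log n$ tag bits to each entry. We can therefore choose the initial space $\Omega_0$ so that the final space has size $n^{k+1}$.

Draw $x$ uniformly from $\Omega_0^{n_0}$ subject to $x_1+\dots+x_{\kappa+1}=0$, and let $\mu$ be the law of $\mathrm{Enc}^L(x)$.

*Property 1.* Each encoding turns a zero-sum set into one of twice the size, provided that all its indices receive pairs. The total failure probability is at most $k(1+\kappa)e^{-\kappa/2}\le(\kappa+1)^22^Le^{-2L}$, which tends to zero.

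*Property 2.* Put $\gamma_j=2^{-(4/3)^{L-j}}$ and $d_j=\max\{\kappa,\gamma_jn_j/\Gamma\}$. Then $d_L\ge n/(2\Gamma)\ge n/\log^{0.01}n$ for large $n$. Also $d_0=\kappa$, because $\gamma_0\le1/n$.

Lemma 4 reduces degree $d_j$ on lists of length $n_j$ to degree $d_{j-1}$ on lists of length $n_{j-1}$. Indeed, if $d_j>\kappa$, apply it with $\gamma=\gamma_j$. If $d_j=\kappa$, apply it with $\gamma=\Gamma/n_{j-1}\le1$.

Start with $\|p\|_\infty=1$ and apply the lemma $L$ times, rescaling at each step. The function $x\mapsto\mathbb E\,p(\mathrm{Enc}^L(x))$ is then within $(1+2^{1-\kappa})^L-1=o(1)$ of a function of degree at most $\kappa$. Any $\kappa$ entries of the planted $x$ are uniform, so that function has the same mean on planted and uniform inputs. Finally, encoding a uniform input gives a uniform output. ∎

#### Step 5: The witness

**Lemma 6.** *For each $\eta>0$ and all sufficiently large $r$, there is an $(h,1+\eta,\eta)$-witness of range $r$ with $h\le r\log^{5.9}r$.*

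*Proof.* Choose a power of two $n\in[r\log^{2.44}r,\,2r\log^{2.44}r)$, and apply Lemma 5 with $\eta/5$. For large $r$, the degree $d=n/\log^{0.01}n$ is at least $kr$. The dimension of $\Omega^n$ is $h=n(k+1)\log n=O(r\log^{5.86}r)$.

For each $k$-set $T\subseteq[n]$, let $W_T$ consist of the lists that are constant on $T$ and zero elsewhere. Let $\mathcal W$ contain all the $W_T$ and equally many copies of $\{0\}$. A frequency $\xi$ is orthogonal to $W_T$ exactly when $\sum_{t\in T}\xi_t=0$. Thus $\lambda\ge1/2$ everywhere, and $\lambda\ge|\Omega|/(2\binom nk)\ge n/2$ whenever some $k$ entries sum to zero.

On functions of degree at most $d$, with the supremum norm, the functional $p\mapsto\mathbb E_{\rm unif}\,p-\mathbb E_\mu p$ has norm at most $\eta/5$. By the Hahn–Banach theorem, it is represented by a signed measure $\zeta$ with $\|\zeta\|_1\le\eta/5$. Set $\psi=\mu+\zeta$.

A short $x$ has at most $kr\le d$ nonzero entries, so $\xi\mapsto\chi_\xi(x)$ has degree at most $d$. Its integral against $\psi$ therefore equals its uniform mean, which is $\mathbb I\{x=0\}$. Moreover, $\|\psi\|_1\le1+\eta$, and for large $r$,

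$$\sum_\xi\frac{|\psi(\xi)|}{\lambda(\xi)}\le\frac2n+\frac{2\eta}5+\frac{2\eta}5\le\eta.\qquad∎$$

#### Step 6: Conclusion

**Part 1.** A witness remains valid at every smaller range. Lemma 6 therefore gives, for every $r\ge1$, an $(h,2,1/64)$-witness with $h=O(r\log^6(2r))$.

For $q\ge1$, take all products $W_1\times\dots\times W_q$ of its subspaces, together with $\psi^{\otimes q}$. Eigenvalues multiply, and each component of a short vector is short. This is therefore a $(qh,2^q,64^{-q})$-witness of range $r$. Lemma 2 gives a graph with $u=2^{qh}$, $\epsilon=2^{-q}/\pi$ and $\sigma=8\cdot4^{-q}$. Choose

$$q=\Big\lfloor\frac1{h+2}\log\frac m{320(s+1)}\Big\rfloor.$$

If $q\ge1$, Lemma 1 applies because $32\pi^2<320$. It yields $\Pi\ge2^q/(128\pi)$, which is at least a constant times $(m/(s+1))^{1/(h+2)}$. If $q\le0$, the same conclusion follows from (3).

**Part 2.** It suffices to treat $r=\lfloor\log m/(\log\log m)^6\rfloor$. Choose $\eta$ so small that

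$$\frac1\pi\arcsin\frac1{1+\eta}\ge\frac12-\frac\delta4,\qquad8\eta^{1/3}\le\frac{\delta^2}2.$$

Lemmas 6 and 2 give a graph with $u=2^h=m^{o(1)}$ targets. Take $t=\lceil m/(\delta u)\rceil$ independently labeled copies, so that $m/\delta\le tu\le2m/\delta$. LINK's perceptron has expected error at most $\mathbb E\,\mathsf C(y)/m\le\delta$.

On the other hand, $s/t\le m^{-\delta+o(1)}$. By Lemma 1, every $(r,s)$-learner has expected error at least $(\frac12-\frac\delta4)(1-\delta)-o(1)$. This is at least $\frac12-\delta$ for large $m$. ∎

### A.5 Proof of Thm. 4 (Table Models)

The upper bound is Thm. 1(2) without shared weights.

**Construction.** Let $\Delta=\lfloor(m/(128(s+1)))^{1/(2r+1)}\rfloor\ge1$. Let $H$ be an edge-maximal graph on $K=2\Delta^{2r}$ vertices with maximum degree at most $\Delta$ and no cycle shorter than $2r+2$. By maximality, any two vertices of degree below $\Delta$ are within distance $2r$. There are therefore at most $\sum_{j=0}^{2r}(\Delta-1)^j\le K/2$ of them. The number $u$ of edges satisfies $K\Delta/4\le u\le\Delta^{2r+1}$.

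Make each edge of $H$ a target, joined to its two endpoints. Draw independent uniform signs $z_v$, and label the edge $vv'$ by

$$z_vz_{v'}=(z_v+z_{v'})_++(-z_v-z_{v'})_+-1.$$

This is a table model with $K\le4u/\Delta$ bits.

**Hiding.** Fix an edge $e=vv'$. The balls of radius $r$ around $v$ and $v'$ in $H-e$ are disjoint, since otherwise $H$ would contain a cycle of length at most $2r+1$. Every other target within $2r$ hops of $e$ is an edge inside one of these balls. Flipping all signs in the first ball preserves the visible labels and flips $y_e$. So the labeling is $1/2$-hidden, and Lemma 1 gives $\Pi^{\rm tab}\ge\Delta/128$. ∎

## B Further Related Work

**Locality in Graph Learning.** Loukas (2020), Bianchi (2026) and Ravi (2026) study the depth needed to compute or approximate prescribed graph functions. Kanade et al. (2016) and Baranwal (2026) study local inference in stochastic block models. Shirzad and Sutherland (2026) analyze shared weights as a graph-wide communication channel, which is the role of $\theta$ here. To our knowledge, the worst-case cost in labels of locality relative to LINK has not been bounded before.

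**Sparse Partitions.** The tradeoff between diameter and overlap goes back to Awerbuch and Peleg (1990). The proof of (1) adapts the random-shift analysis used for spanners, in particular that of Forster et al. (2021). The high-girth argument in Thm. 4 is the classical obstruction to sparse spanners (Peleg and Schäffer, 1989). It relies on a parity readout, so Thms. 2 and 3 need different constructions.

**Approximate Degree.** Bun and Thaler (2017) obtained nearly linear degree lower bounds by recursive amplification, and Sherstov (2022) obtained them for DNF formulas of constant width. Steps 2–4 follow their strategy of repeatedly encoding the input while keeping certificates short. We also need the uniform distribution on one side, with certificates that are rare under it. Their worst-case statements do not supply this, so we prove Lemma 5 directly. The cancellation of tags level by level is modeled on Wagner's (2002) algorithm.
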